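# On Optimal and Efficient Inference with Label Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained inference corrects the errors of local classifiers, but it is intractable in general, and its effect on a structured output is understood mainly for special structures. We determine this effect for cycle-consistency constraints on pairwise relations, on every graph. Give each relation $e$ a capacity equal to the information in its score, and let $\lambda_e$ be the minimum cut between its endpoints. No predictor can guarantee an error probability below $\frac14e^{-2\lambda_e}$ on $e$. We give a polynomial-time algorithm whose output satisfies the constraint and whose capacity-weighted average error is at most the average of $14e^{-c\lambda_e}$, for a universal $c>0$. Thus unlimited computation is worth at most a constant factor in signal and in risk. The result needs no assumption on expansion, degrees or treewidth, and it loses no logarithmic factor.

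## 1 Introduction

Many structured predictors score each part of the output separately and then enforce a constraint on the whole (Roth & Yih, 2004; Chang et al., 2012). Suppose, for instance, that a classifier decides whether two speakers take the same side in a debate. If $A$ opposes $B$ and $B$ opposes $D$, then $A$ must agree with $D$. Enforcing such rules lets correct decisions overrule mistaken ones.

Wang et al. (2023) asked how much a label constraint improves a model. For multiclass prediction with a noise-free constraint, they showed that strict inference lowers the cross-entropy risk by exactly the model's cross-entropy violation. They left structured outputs to future work, and noted that exact inference then becomes intractable.

Two questions therefore remain. How does the achievable error depend on the structure? How much of the gain survives when inference must be efficient? Globerson et al. (2014) raised both for pairwise relations and answered them on grids. Chen et al. (2016) studied exact recovery on general graphs and left a theory of partial recovery open.

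We answer both questions for cycle-consistency constraints on arbitrary graphs, up to universal constants. Section 3 gives a lower bound in terms of minimum cuts and shows that the usual linear and semidefinite relaxations miss it. Section 4 shows that one semidefinite program attains it once the scores are reweighted. Section 5 treats node labels with side information and relations with more than two values. Our contributions are:

1. A polynomial-time inference algorithm whose Hamming risk matches the lower bound on every graph, up to constants in the exponent and the prefactor (Theorem 4.7). In particular, it makes $O(n)$ errors on $n$ objects at any fixed noise level, however many relations are predicted.
2. Two tools behind this result. One is a reweighting that limits the influence of every score (Lemma 4.4). The other is a matrix deviation inequality with no dependence on dimension (Lemma 4.5).
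3. Corresponding upper and lower bounds for the node-labeling model of Globerson et al. (Theorem 5.1) and for relations in any finite group (Theorem 5.2).

The appendix contains complete proofs.

## 2 Preliminaries

Let $G=(V,E)$ be a connected loopless multigraph with $n\ge2$ vertices and $m$ edges. Vertices are objects, and edges are the relations to be predicted. For $e=uv$, let $b_e=\mathbf 1_u-\mathbf 1_v\in\mathbb R^V$.

**Label constraint.** The constraint $C\subseteq\{\pm1\}^E$ requires the labels around every cycle to have product $1$. Equivalently, $y_{uv}=z_uz_v$ for some $z\in\{\pm1\}^V$. The true output $y$ is an arbitrary element of $C$.

**Model.** A base model supplies a random score $f_e\in\mathbb R$ for each relation. Without the constraint it would predict $\operatorname{sign}f_e$.

**Definition 2.1 (Information of the scores).** The scores carry information $(I_e)_{e\in E}$, with $I_e>0$, if there are independent integrable random variables $\xi_e$ such that
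$$
y_ef_e\ge\xi_e,\qquad \mathbb E e^{-\xi_e}\le e^{-I_e},\qquad \mathbb E\xi_e\le3I_e .
$$

The second condition bounds the exponential loss, and the third fixes the scale of the scores. Two standard models with independent scores satisfy the definition with $\xi_e=y_ef_e$ (Appendix A).

- In the *flip model*, a prediction $\tilde y_e$ is wrong with probability $p_e\in(0,\frac12)$. Here $f_e=\ell_e\tilde y_e$ with $\ell_e=\frac12\log\frac{1-p_e}{p_e}$, and $I_e=-\log\big(2\sqrt{p_e(1-p_e)}\big)$.
- In the *Gaussian model*, $f_e\sim N(2I_ey_e,\,2I_e)$.

The scores themselves may be dependent. For example, an adversary may increase any margins after seeing all the noise. By the usual sequential coupling, it also suffices that each $\tilde y_e$ errs with conditional probability at most $p_e$ given the earlier predictions.

**Loss function.** The risk of a predictor $\hat y$ is the weighted Hamming error
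$$
R(\hat y)=\sum_e I_e\,\mathbb P(\hat y_e\ne y_e).
$$
When all $I_e$ are equal, this is proportional to the expected number of wrong relations.

**Connectivity.** Regard $I_e$ as a capacity, and write $I(F)=\sum_{e\in F}I_e$. Let $\lambda(u,v)$ be the least capacity of a cut separating $u$ from $v$. For $e=uv$ put $\lambda_e=\lambda(u,v)$, and define
$$
\Phi(t)=\sum_e I_e\,e^{-t\lambda_e}.
$$

**Computation.** The algorithm receives $G$, the $I_e$ and the scores. Polynomial time means polynomial in the input length and in $I(E)$. In both standard models, the $I_e$ may be rounded down slightly to rationals.

## 3 Limits of Inference with Constraints

### 3.1 A Lower Bound

Reversing all relations across a cut preserves the constraint, and only the scores on that cut can reveal the change. A standard two-point argument gives the following bound.

**Proposition 3.1 (Cut lower bound).** In the flip or Gaussian model, let $y$ be uniform on $C$. Every predictor satisfies $\mathbb P(\hat y_e\ne y_e)\ge\frac14e^{-2\lambda_e}$ for each $e$. Hence the minimax risk $R^\star$ satisfies
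$$
R^\star\ge\tfrac14\Phi(2).
$$

A matching upper bound cannot hold edge by edge. Take a path whose links each consist of $d$ parallel edges, and join its ends by one more edge, the *chord*. In the flip model with common $p$ and information $I$, the chord has $\lambda_e\ge dI$. For fixed $d$, however, a long path reveals almost nothing about its ends, so the chord's optimal error tends to $p$. We will match Proposition 3.1 after summing over edges.

### 3.2 Standard Relaxations

Maximizing $\sum_ef_e\hat y_e$ over $C$ contains Max-Cut, so this problem is usually relaxed. Both usual relaxations can be far from the lower bound. The examples below use the flip model with a fixed common $p$.

**Example 3.2 (Linear relaxation).** On a graph of girth $g$, solve the linear program with all cycle inequalities and round each coordinate. The expected fraction of errors is at least $p-2/g$, however large the degree is.

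**Example 3.3 (Semidefinite relaxation).** Take the path with a chord, with $N$ links and $d=\lceil\log^2N\rceil$. Then $\Phi(t)\to0$ for every fixed $t>0$. Yet the Goemans–Williamson relaxation, followed by hyperplane rounding, mislabels the chord with probability at least $p-o(1)$.

In the second example, the relaxation satisfies one wrong score by bending a long and reliable path. We prevent this by changing the weights of the scores.

## 4 Inference with Reweighted Scores

### 4.1 Strength of a Relation

We use the classical decomposition of a graph by tree packings (Thorup, 2007). It is computable in polynomial time (Cunningham, 1985).

**Definition 4.1 (Strength and load).** Choose a partition $\mathcal P$ of the vertices, with at least two parts, that minimizes
$$
\frac{I(\text{edges between different parts})}{|\mathcal P|-1}.
$$
Assign this minimum as the *strength* $\sigma_e$ of each edge between parts, and recurse inside each part that has at least two vertices. The *load* of $e$ is $a_e=I_e/\sigma_e$. Write $a(F)=\sum_{e\in F}a_e$.

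**Lemma 4.2 (Strength and connectivity).**

(a) There is a random spanning tree $T$ with $\mathbb P(e\in T)=a_e$ which, for every $s$, contains a spanning tree of each component of $\{e:\sigma_e\ge s\}$. In particular, $a(E)=n-1$.

(b) For every $s>0$, $\;I(\{e:\sigma_e\le s\})\le2I(\{e:\lambda_e\le4s\})$.

(c) For every $s>0$ and $o\in V$, $\;a(\{e:\sigma_e\le s\})\le2\,|\{v\ne o:\lambda(v,o)\le4s\}|$.

### 4.2 Balanced Weights

Fix $B=1600$. For $j\ge0$, define
$$
E_j=\{e:B2^j\le\sigma_e<B2^{j+1}\},\qquad G_j=\bigcup_{l\ge j}E_l,\qquad W_j=4^{2^j}.
$$
Given positive weights $w_e$ on $G_0$, let
$$
K_j=\sum_{e\in G_j}a_ew_e\,b_eb_e^\top,\qquad r_j(e)=b_e^\top K_j^+b_e\quad(e\in G_j).
$$
Here $K_j^+$ is the pseudoinverse, so $r_j(e)$ is an effective resistance. The product $w_er_j(e)$ measures the influence of the score on $e$.

**Definition 4.3 (Balancing).** Set $w_e=0$ outside $G_0$, and start with $w_e=W_j$ on $E_j$. While some $j$ and $e\in E_j$ satisfy $w_er_j(e)>48$, halve $w_e$.

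Lowering one weight increases other resistances, so the procedure could conceivably drive all weights toward zero. The next lemma rules this out.

**Lemma 4.4 (Most weights stay large).** Balancing stops in polynomial time. At termination, $w_e\le W_j$ and $w_er_j(e)\le48$ for all $e\in E_j$, and
$$
\sum_{e\in G_0}I_ew_e^{-1/2}\le4\sum_{j\ge0}(j+1)\,I(E_j)\,W_j^{-1/2}. \tag{1}
$$

### 4.3 Controlling the Noise

Matrix Chernoff bounds (Tropp, 2012) control all directions at once and pay a factor of $\log n$ for it. That factor is unavoidable, because a large graph has a few places where the noise wins. We instead bound the total gain available at those places.

**Lemma 4.5 (Dimension-free deviation bound).** Let $\phi_1,\dots,\phi_M$ be vectors of norm at most $1$. Let $\eta_1,\dots,\eta_M$ be independent and integrable, with $\mathbb Ee^{\eta_i}\le1$. Put $\mathcal Z=\{Z\succeq0:\phi_i^\top Z\phi_i\le1\text{ for all }i\}$. For $0<\epsilon\le\frac12$,
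$$
\mathbb E\sup_{Z\in\mathcal Z}\Big[\sum_i\eta_i\,\phi_i^\top Z\phi_i-4\log(1/\epsilon)\operatorname{tr}Z\Big]\le\epsilon\sum_i\mathbb E[-\eta_i].
$$

The right side is exponentially small in the coefficient of the trace. This is the source of the exponential error rate.

### 4.4 Error Bound

Write $\Sigma=\sum_eI_e2^{-\sigma_e/(4B)}$.

**Definition 4.6 (Reweighted constrained inference, RCI).**

1. Compute the balanced weights $w$. They do not depend on the scores.
2. Maximize $\sum_{e=uv}w_ef_e\langle s_u,s_v\rangle$ over unit vectors $(s_v)_{v\in V}$, to additive accuracy $\Sigma$.
3. Draw a standard Gaussian vector $\gamma$. Put $\hat z_v=\operatorname{sign}\langle\gamma,s_v\rangle$ and return $\hat y_{uv}=\hat z_u\hat z_v$.

Apart from the weights, this is the algorithm of Goemans & Williamson (1995).

**Theorem 4.7 (Error bound).** Let $c=1/40000$. For every graph, every $y\in C$ and all scores satisfying Definition 2.1, RCI runs in polynomial time, returns $\hat y\in C$, and satisfies
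$$
R(\hat y)\le7\Sigma\le14\,\Phi(c).
$$
In particular, in the flip and Gaussian models,
$$
\frac14\sum_eI_e\,e^{-2\lambda_e}\;\le\;R^\star\;\le\;\max_{y\in C}R(\hat y)\;\le\;14\sum_eI_e\,e^{-c\lambda_e}.
$$

*Proof sketch.* Let $x_e\in[0,1]$ measure how far the relaxed solution is from the truth on $e$. Optimality bounds $\sum_eI_ew_ex_e$ by a noise term. Because the weights are balanced, Lemma 4.5 applies on each class $E_j$, and the trace penalties together consume only half of $\sum_eI_ew_ex_e$. Rounding errs on $e$ with probability at most $w_e^{-1/2}+w_ex_e$. Lemma 4.4 controls the first term and Lemma 4.5 the second. Lemma 4.2 then converts strengths to cuts. ∎

For example, on any $d$-edge-connected graph with a common $p$, RCI mislabels at most a fraction $14\exp(-cd(1-2p)^2/2)$ of the relations in expectation. This bound does not depend on the size or the expansion of the graph.

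**Corollary 4.8 (Statistical and computational limits).** In the flip and Gaussian models:

(a) Given $2/c$ independent copies of each score, RCI has risk at most $56R^\star$. Here the loss and $R^\star$ are those of the one-copy problem.

(b) Along any sequence of instances, some predictor has worst-case risk $o(I(E))$ if and only if $\lambda_e\to\infty$ in probability, for $e$ drawn proportionally to $I_e$. In that case RCI is such a predictor.

(c) With a common flip probability $p$, RCI makes $O(n/(1-2p)^2)$ errors in expectation on every graph. For $p\in[\frac14,\frac12)$, no algorithm has a better worst-case order.

**Comparison with earlier results.** Globerson et al. (2014) obtain the node error $\Theta(p^2n)$ on grids. Fei & Chen (2020) obtain the sharp error exponent on complete and Erdős–Rényi graphs. Those results are more precise than ours on their graphs, while Theorem 4.7 applies to all graphs.

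On arbitrary graphs, arguments based on Grothendieck's inequality give an error that decays only polynomially in the average degree (compare Guédon & Vershynin, 2016; Guruswami et al., 2023, Section 2.1). Guruswami et al. also recover all but an $\varepsilon$ fraction of the relations when
$$
m\gtrsim \frac{n\log^3n}{\varepsilon^5(1-2p)^4},
$$
and they identify which relations are omitted. Corollary 4.8(c) does not identify the errors, but it needs only the optimal $m\gtrsim n/(\varepsilon(1-2p)^2)$.

## 5 Inference with Side Information and Multiple Labels

### 5.1 Node Labels

In the model of Globerson et al. (2014), each object also has a noisy unary score, and the goal is to predict $z$. Add a root $o$ with $z_o=1$, and treat the unary score of $v$ as a score on the edge $ov$. Then $\lambda(v,o)$ is the minimum, over sets of objects containing $v$, of the pairwise information leaving the set plus the unary information inside it.

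**Theorem 5.1 (Node error).** Suppose every unary score has information at least $I_0$, and predict $z_v$ by $\hat y_{ov}$. The expected number of wrong nodes under RCI is at most
$$
\frac{70B}{I_0}\sum_{v\ne o}e^{-c\lambda(v,o)/2}.
$$
In the flip and Gaussian models, every predictor has worst-case expected error at least $\frac14\sum_{v\ne o}e^{-2\lambda(v,o)}$.

For any fixed unary noise level, this determines the node error on every graph, up to constants in the exponent and the prefactor.

### 5.2 Relations with More Than Two Values

Let $\Gamma$ be a group of order $k\ge2$, and orient the edges. The constraint now requires $y_{uv}=z_u^{-1}z_v$ for some $z\in\Gamma^V$. Examples include cyclic offsets and matchings between sets of a fixed size. The model assigns a score $f_e(g)$ to each $g\in\Gamma$. In Definition 2.1, replace $y_ef_e$ by the margin
$$
\tfrac12\Big(f_e(y_e)-\max_{g\ne y_e}f_e(g)\Big).
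$$

**Theorem 5.2 (Finite groups).** There is an algorithm, polynomial also in $k$, whose output satisfies the constraint and has risk at most $14\binom k2\Phi(c)$.

Conversely, suppose the base predictions are independent, and each is a uniformly random wrong value with probability $p_e\le\frac14$. Define $I_e$ as in the flip model. Then the upper bound applies, and $R^\star\ge\frac14\Phi(2+8\log k)$.

## 6 Related Works

**Inference with constraints.** Roth & Yih (2004) formulate constrained inference as an integer program, and Chang et al. (2012) develop constrained conditional models. Wang et al. (2023) analyze the effect of exact inference on the risk and compare it with regularization.

**Recovery from pairwise observations.** Foster et al. (2018) extend the results of Globerson et al. through tree decompositions, and Heidari et al. (2019) consider categorical labels. Abbe et al. (2014), Chen et al. (2016) and Bello & Honorio (2019) study exact recovery, whereas we allow regimes in which errors are unavoidable. Makarychev et al. (2015) allow any number of clusters on arbitrary graphs. They approximate the clustering cost within a factor $1+\delta$ and an additive $O_\delta(n\log^3n)$. Comparisons between noise and erasures (Hązła et al., 2021) give statistical guarantees for general linear constraints, but no efficient decoder.

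**Sources of the techniques.** Repeatedly lowering the weights of influential edges or rows appears in Asadpour et al. (2010) and Cohen et al. (2015). What we add is the bound (1) on how far the weights fall. The proof of Lemma 4.5 uses a regret argument to obtain a probabilistic inequality, as in Rakhlin & Sridharan (2017). Its regularizer is an integral, over scales, of the log-determinant regularizer used by Christiano (2014).

## 7 Conclusion and Future Works

For cycle-consistency constraints, minimum cuts determine how much constrained inference can reduce the Hamming risk. A reweighted semidefinite program achieves this reduction on every graph, up to universal constants.

Three limitations remain. First, our constant $c$ is very small, and we do not determine the sharp exponent. Second, the node bound degrades as the unary information vanishes, so it does not characterize node recovery without side information. Third, we assume that the constraint is noise-free and has a group structure. Temporal orderings and coreference with arbitrarily many clusters are not covered.

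# Appendix

## A Details on the Score Models

In the flip model, $\mathbb Ee^{-\xi_e}=1/\cosh\ell_e=e^{-I_e}$ and $\mathbb E\xi_e=\ell_e\tanh\ell_e$. The inequality $\ell\tanh\ell\le2\log\cosh\ell$ follows by differentiating and using $\ell\le\sinh\ell\cosh\ell$. Hence $\mathbb E\xi_e\le2I_e$. Also,
$$
I_e=-\tfrac12\log\big(1-(1-2p_e)^2\big)\ge\tfrac12(1-2p_e)^2,
$$
and $I_e\le(1-2p_e)^2$ when $p_e\ge\frac14$.

In the Gaussian model, $\mathbb Ee^{-\xi_e}=e^{-I_e}$ and $\mathbb E\xi_e=2I_e$.

In both models, the laws $P_\pm$ of $f_e$ under $y_e=\pm1$ have affinity $\int\sqrt{dP_+dP_-}=e^{-I_e}$.

## B Proofs from Section 3

### B.1 Proof of Proposition 3.1

Fix $e$ and a minimum cut separating its endpoints. Let $y'$ be $y$ with the labels on this cut reversed. The score laws under $y$ and $y'$ have affinity $e^{-\lambda_e}$. By Cauchy–Schwarz,
$$
P_y(\hat y_e\ne y_e)+P_{y'}(\hat y_e\ne y'_e)\ge\int\min(dP_y,dP_{y'})\ge\tfrac12e^{-2\lambda_e}.
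$$
The map $y\mapsto y'$ is a bijection of $C$, so averaging over $y$ proves the first claim. Multiplying by $I_e$ and summing proves the second. ∎

### B.2 Proofs of Examples 3.2 and 3.3

For Example 3.2, encode the base predictions by $\tilde t\in\{0,1\}^E$, with $1$ standing for the label $-1$. The program minimizes $\|t-\tilde t\|_1$ over $t\in[0,1]^E$ subject to
$$
\sum_{e\in F}(1-t_e)+\sum_{e\in Q\setminus F}t_e\ge1
$$
for every cycle $Q$ and odd subset $F\subseteq Q$. Moving each coordinate of $\tilde t$ inward by $1/g$ gives a feasible point. The optimum is therefore within $m/g$ of $\tilde t$, and rounding changes at most $2m/g$ base predictions.

For Example 3.3, we have $\Phi(t)\le(Nd+1)Ie^{-tdI}\to0$. By symmetry take $y\equiv1$. With probability $p-o(1)$, the chord's prediction is wrong and every link has a correct majority. Put $x_{uv}=(1-\langle s_u,s_v\rangle)/2$. On this event the relaxation minimizes
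$$
\sum_{i=1}^Nd_ix_i-x_{\rm chord},
$$
where $0<d_i\le d$ is the majority margin on link $i$. Rotating by $\pi/N$ along each link gives a value of at most $\pi^2d/(4N)-1$. Every optimum thus has $x_{\rm chord}=1-o(1)$, and a random hyperplane separates the chord's endpoints with probability $1-o(1)$. ∎

## C Proofs from Section 4

### C.1 Proof of Lemma 4.2

**(a)** If a part of a minimizing partition had a partition of smaller ratio, refining by it would lower the overall ratio. Hence the parts are connected, and strengths do not decrease along the recursion.

We use the fractional tree-packing theorem (Nash-Williams, 1961; Tutte, 1961). It states that if every partition $\mathcal Q$ has capacity at least $\sigma(|\mathcal Q|-1)$ between its parts, then some random spanning tree contains each edge $e$ with probability at most $I_e/\sigma$.

At each step of the recursion, apply this theorem to the graph with the parts of $\mathcal P$ contracted. The bounds $I_e/\sigma$ sum to $|\mathcal P|-1$, so all of them are equalities. Let $T$ be the union of these trees. It induces a spanning tree on every vertex set in the recursion. Since strengths do not decrease, each nontrivial component of $\{e:\sigma_e\ge s\}$ is the subgraph induced by one of these sets.

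**(b)** Contract the components of $\{e:\sigma_e>s\}$. The resulting graph has $N$ vertices, and its edges are exactly those with $\sigma_e\le s$. Let $M$ be their total capacity. By (a), $T$ projects to a spanning tree of this graph. So the total load is $N-1$, and the edges among any $h\ge1$ vertices have load at most $h-1$ and capacity at most $s(h-1)$.

Call a vertex *heavy* if its incident capacity exceeds $4s$, and *light* otherwise. There are at most $M/(2s)$ heavy vertices, so the edges between them have capacity at most $M/2$. Every other edge has a light endpoint. The boundary of that endpoint is a cut of $G$, which shows $\lambda_e\le4s$.

**(c)** Since $M\le s(N-1)$, at most $(N-1)/2$ vertices are heavy. Hence at least $(N-1)/2$ light vertices do not contain $o$. Each contains an original vertex $v$ with $\lambda(v,o)\le4s$. ∎

### C.2 Proof of Lemma 4.4

We first prove an inequality that holds for arbitrary weights.

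**Lemma C.1 (Resistance inequality).** For all positive weights and every $j$,
$$
\sum_{e\in G_j}a_ew_e^{1/2}r_j(e)\le12\sum_{e\in G_j}a_ew_e^{-1/2}.
$$

*Proof.* It suffices to treat one component of $G_j$. Choose a root and restrict all quadratic forms to functions vanishing there. The Laplacian $K$ of the component is then positive definite, and $r_j(e)=b_e^\top K^{-1}b_e$. Let $T$ be the random spanning tree of the component from Lemma 4.2(a), and put $K_T=\sum_{e\in T}w_eb_eb_e^\top$. Then $K=\mathbb EK_T$.

Fix $t>0$. Let $F=\{e:w_e\le t\}$ and $A=\sum_{e\in F}a_ew_eb_eb_e^\top$. Since $A\preceq K$, we have $K\succeq\frac12\mathbb E(A+K_T)$. Matrix inversion is order reversing and operator convex, so
$$
\sum_{e\in F}a_ew_er_j(e)=\operatorname{tr}(AK^{-1})\le2\,\mathbb E\operatorname{tr}\big(A(A+K_T)^{-1}\big). \tag{2}
$$

Now fix $T$. Give each tree edge length $1/w_e$, and let $h(v)$ be the distance from the root. For $U$ uniform on $[0,1)$, mark a non-root vertex $v$ if $\lfloor th(v)+U\rfloor$ differs from the same quantity at its parent. A vertex with parent edge $e$ is marked with probability $\min(1,t/w_e)$. Choose $U$ so that the number $q$ of marked vertices satisfies
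$$
q\le\sum_{e\in T}\min(1,t/w_e).
$$

Every vertex is within distance $1/t$ of a marked vertex or the root. Let $\mathcal W$ be the subspace of functions vanishing at all marked vertices, which has codimension $q$. For $g\in\mathcal W$, Cauchy–Schwarz along a tree path gives $g(v)^2\le t^{-1}g^\top K_Tg$. Thus, for every edge $e$ of the component,
$$
(b_e^\top g)^2\le\frac4t\,g^\top(A+K_T)g\qquad(g\in\mathcal W). \tag{3}
$$

Take a basis $(g_i)$, orthonormal for the form $A+K_T$, that extends a basis of $\mathcal W$. The trace on the right of (2) equals $\sum_ig_i^\top Ag_i$. Each of the $q$ basis vectors outside $\mathcal W$ contributes at most $1$. By (3), $\sum_{g_i\in\mathcal W}(b_e^\top g_i)^2\le4/t$, so the other vectors contribute at most $\sum_{e\in F}4a_ew_e/t\le4a(F)$.

Averaging over $T$ in (2) gives
$$
\sum_{e:\,w_e\le t}a_ew_er_j(e)\le2\sum_ea_e\min(1,t/w_e)+8\sum_{e:\,w_e\le t}a_e .
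$$
Integrate against $\frac12t^{-3/2}dt$ on $(0,\infty)$. The integral of $\mathbf 1\{w\le t\}$ is $w^{-1/2}$, and that of $\min(1,t/w)$ is $2w^{-1/2}$. This yields the constant $4+8=12$. ∎

We now prove Lemma 4.4. Immediately after $e\in E_j$ is halved, $w_er_j(e)>24$. Lowering other weights can only increase $r_j(e)$. At every stage, therefore, each edge of $E_j$ that has ever been halved satisfies $w_er_j(e)>24$.

At any stage, put $S_j=\sum_{e\in G_j}a_ew_e^{-1/2}$. By Lemma C.1, the halved edges of $E_j$ contribute at most
$$
\frac1{24}\sum_{e\in G_j}a_ew_e^{1/2}r_j(e)\le\frac{S_j}2
$$
to $S_j$. The other edges of $E_j$ still have weight $W_j$. Hence
$$
S_j\le a(E_j)W_j^{-1/2}+\tfrac12S_j+S_{j+1}.
$$
Only finitely many classes are nonempty, so downward induction gives
$$
S_j\le\sum_{l\ge j}2^{l-j+1}a(E_l)W_l^{-1/2}.
$$
Since $B2^ja_e\le I_e\le B2^{j+1}a_e$ on $E_j$,
$$
\sum_{e\in G_0}I_ew_e^{-1/2}\le\sum_jB2^{j+1}S_j\le4\sum_l(l+1)B2^la(E_l)W_l^{-1/2}\le4\sum_l(l+1)I(E_l)W_l^{-1/2}.
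$$
Thus (1) holds at every stage.

Because $(l+1)2^{-2^l}\le\frac12$, inequality (1) implies $w_e\ge(I_e/(2I(E)))^2$ throughout. Initially $\log_2w_e\le2\sigma_e/B\le I(E)$. Each edge is therefore halved at most $I(E)+2\log_2(2I(E)/I_e)$ times, and all weights have polynomial bit length. The remaining claims follow from the initialization and the stopping rule. ∎

### C.3 Proof of Lemma 4.5

Write $t_i(Z)=\phi_i^\top Z\phi_i$ and $\theta=4\log(1/\epsilon)$. Define
$$
\Omega(Z)=4\int_\epsilon^1\log\det(\mathrm{Id}+Z/s)\,ds .
$$
Since $\log(1+x)\le x$, we have $0\le\Omega(Z)\le\theta\operatorname{tr}Z$.

*Step 1. Curvature of the regularizer.* Let $Z\in\mathcal Z$ and let $\Delta$ be symmetric. Put $H_s=(Z+s\,\mathrm{Id})^{-1/2}\Delta(Z+s\,\mathrm{Id})^{-1/2}$. Since $\|\phi_i\|\le1$,
$$
|t_i(\Delta)|\le\|H_s\|_F\,(t_i(Z)+s).
$$
Writing $t=t_i(Z)\in[0,1]$, we obtain
$$
-D^2\Omega(Z)[\Delta,\Delta]=4\int_\epsilon^1\|H_s\|_F^2\,ds\ge\frac{4(1-\epsilon)\,t_i(\Delta)^2}{(t+\epsilon)(t+1)}\ge\frac{t_i(\Delta)^2}{t+\epsilon}.
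$$
Let $\psi(t)=(t+\epsilon)\log(t+\epsilon)$, so that $\psi''(t)=1/(t+\epsilon)$. It follows that $\Omega+\psi\circ t_i$ is concave on $\mathcal Z$ for each $i$.

*Step 2. Adding one noise term.* Define
$$
\Psi_i(Z)=\sum_{l\le i}\eta_lt_l(Z)-\theta\operatorname{tr}Z+\Omega(Z),\qquad F_i=\max_{Z\in\mathcal Z}\Psi_i(Z).
$$
The noise term is bounded on $\mathcal Z$ and $\Omega$ grows logarithmically, so the maximum is attained. The maximizer is unique by strict concavity, and hence is a measurable function of $\eta_1,\dots,\eta_i$. Note that $F_0=0$.

Let $Z^*$ maximize $\Psi_{i-1}$. For $Z\in\mathcal Z$, put $q=t_i(Z)+\epsilon$ and $q^*=t_i(Z^*)+\epsilon$. By Step 1, $\Psi_{i-1}+\psi\circ t_i$ lies below its tangent at $Z^*$. Optimality gives $D\Psi_{i-1}(Z^*)[Z-Z^*]\le0$. Together these imply
$$
\Psi_{i-1}(Z)\le F_{i-1}-\big(q\log(q/q^*)-q+q^*\big).
$$
Consequently,
$$
F_i-F_{i-1}\le\sup_{q>0}\big[\eta_i(q-\epsilon)-q\log(q/q^*)+q-q^*\big]=q^*(e^{\eta_i}-1)-\epsilon\eta_i .
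$$

*Step 3. Taking expectations.* The variable $q^*$ is positive, bounded and independent of $\eta_i$. Since $\mathbb Ee^{\eta_i}\le1$, we get $\mathbb E(F_i-F_{i-1})\le\epsilon\,\mathbb E[-\eta_i]$. Sum over $i$. The supremum in the lemma is at most $F_M$, because $\Omega\ge0$. ∎

### C.4 Proof of Theorem 4.7

The output lies in $C$ by construction. The strengths and weights are computed in polynomial time. So is the semidefinite solution, because $\log(1/\Sigma)$ is polynomially bounded.

*Step 1. The optimality inequality.* Write $y_{uv}=z_uz_v$, and let $X$ be the Gram matrix of the vectors $z_vs_v/2$. For $e=uv$, put
$$
x_e=b_e^\top Xb_e=\frac{1-y_e\langle s_u,s_v\rangle}2\in[0,1].
$$
The truth is feasible for the relaxation, and its objective minus that of $(s_v)$ equals $2\sum_ew_ey_ef_ex_e$. This difference is at most $\Sigma$. Since $y_ef_e\ge\xi_e$,
$$
\sum_ew_e\xi_ex_e\le\Sigma/2. \tag{4}
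$$
Set $\eta_e=I_e-\xi_e$, so that $\mathbb Ee^{\eta_e}\le1$ and $\mathbb E[-\eta_e]\le2I_e$. With $\mathcal E=\sum_eI_ew_ex_e$, inequality (4) becomes
$$
\mathcal E\le\sum_j\sum_{e\in E_j}\eta_ew_ex_e+\Sigma/2. \tag{5}
$$

*Step 2. The noise in one class.* Fix $j$. For $e\in E_j$ define
$$
\phi_e=\sqrt{w_e/48}\,(K_j^+)^{1/2}b_e,\qquad\text{and let}\qquad Z=\frac{48}{W_j}K_j^{1/2}XK_j^{1/2}.
$$
The vectors $\phi_e$ do not depend on the scores, and $\|\phi_e\|^2=w_er_j(e)/48\le1$. Since $b_e$ lies in the range of $K_j$,
$$
\phi_e^\top Z\phi_e=\frac{w_ex_e}{W_j}\le1,\qquad \operatorname{tr}Z=\frac{48}{W_j}\sum_{e\in G_j}a_ew_ex_e .
$$

Apply Lemma 4.5 with $\epsilon=W_j^{-3/2}$, and call the supremum there $\Xi_j$. We have $48\cdot4\log(1/\epsilon)=576(\log2)\,2^j\le400\cdot2^j$. Therefore
$$
\sum_{e\in E_j}\eta_ew_ex_e\le400\cdot2^j\sum_{e\in G_j}a_ew_ex_e+W_j\Xi_j,\qquad \mathbb E[W_j\Xi_j]\le2I(E_j)W_j^{-1/2}. \tag{6}
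$$

*Step 3. Summing over classes.* An edge $e\in E_l$ belongs to $G_j$ exactly when $j\le l$. The total coefficient of $w_ex_e$ on the right sides of (6) is thus at most $800\cdot2^la_e\le I_e/2$. Substituting into (5) gives
$$
\mathcal E\le\mathcal E/2+\sum_jW_j\Xi_j+\Sigma/2,
$$
and so
$$
\mathbb E\,\mathcal E\le4\sum_jI(E_j)W_j^{-1/2}+\Sigma. \tag{7}
$$

*Step 4. Rounding.* The label $\hat y_e$ is wrong exactly when the random hyperplane separates $z_us_u$ from $z_vs_v$. Given the vectors, this has probability
$$
\frac{\arccos(1-2x_e)}{\pi}=\frac2\pi\arcsin\sqrt{x_e}\le\sqrt{x_e}.
$$
For $e\in G_0$ we have $\sqrt{x_e}\le w_e^{-1/2}+w_ex_e$, because either $\sqrt{x_e}\le w_e^{-1/2}$ or $w_ex_e>1$. Using (1) and (7),
$$
R(\hat y)\le\mathbb E\sum_eI_e\sqrt{x_e}\le I(E\setminus G_0)+\sum_j(4j+8)\,2^{-2^j}I(E_j)+\Sigma .
$$
For $e\in E_j$ we have $(4j+8)2^{-2^j}\le6\cdot2^{-2^{j-1}}\le6\cdot2^{-\sigma_e/(4B)}$. For $e\notin G_0$ we have $\sigma_e<B$, so $1\le6\cdot2^{-\sigma_e/(4B)}$. Hence
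$$
R(\hat y)\le\mathbb E\sum_eI_e\sqrt{x_e}\le7\Sigma. \tag{8}
$$

*Step 5. From strengths to cuts.* Let $\varphi(s)=2^{-s/(4B)}$. Integrating Lemma 4.2(b) against $-\varphi'(s)\,ds$ gives
$$
\Sigma=\sum_eI_e\varphi(\sigma_e)\le2\sum_eI_e\varphi(\lambda_e/4)\le2\Phi(c),
$$
since $(\log2)/(16B)\ge c$. The lower bound in the theorem is Proposition 3.1. ∎

### C.5 Proof of Corollary 4.8

**(a)** The sum of $2/c$ independent copies carries information $2I_e/c$, which multiplies every cut by $2/c$. Apply Theorem 4.7 and divide by $2/c$ to return to the original loss. The risk is at most $14\Phi(2)\le56R^\star$.

**(b)** For any fixed $t>0$, we have $\Phi(t)/I(E)\to0$ exactly when $\lambda_e\to\infty$ in probability. Apply this with $t=2$ and $t=c$.

**(c)** We have $\Sigma=\sum_ea_e\sigma_e2^{-\sigma_e/(4B)}\le3B\,a(E)=3B(n-1)$. Dividing the risk by $I\ge(1-2p)^2/2$ gives the upper bound.

For the lower bound, take a path with $\lceil1/I\rceil$ parallel edges per link. Every $\lambda_e$ is at most $2$, so Proposition 3.1 forces at least $e^{-4}(n-1)/(4I)$ expected errors. Finally, $I\le(1-2p)^2$ for $p\ge\frac14$. ∎

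## D Proofs from Section 5

### D.1 Proof of Theorem 5.1

The expected number of wrong nodes is at most $R(\hat y)/I_0\le7\Sigma/I_0$. We have $s2^{-s/(8B)}\le5B$ for all $s>0$. Integrating Lemma 4.2(c) as in Step 5 above gives
$$
\Sigma\le5B\sum_ea_e2^{-\sigma_e/(8B)}\le10B\sum_{v\ne o}2^{-\lambda(v,o)/(32B)}\le10B\sum_{v\ne o}e^{-c\lambda(v,o)/2}.
$$
The lower bound is Proposition 3.1 applied to the edges $ov$. ∎

### D.2 Proof of Theorem 5.2

*Relaxation.* Shift the scores on each edge so that they are nonnegative, which leaves the margins unchanged. We use the balanced weights in a relaxation of the usual unique-games type. Its variables are vectors $s_{v,g}$ and numbers $q_e(g)\ge0$, subject to three conditions:

- the vectors $(s_{v,g})_{g\in\Gamma}$ are orthonormal for each $v$;
- $\sum_gq_e(g)\le1$ for each $e$;
- $\langle s_{u,g},s_{v,h}\rangle=q_e(g^{-1}h)$ for each $e=uv$ and all $g,h$.

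This program is bounded, and it is strictly feasible when all $q_e(g)$ equal a small positive number. Maximize $\sum_ew_e\sum_gf_e(g)q_e(g)$ to accuracy $\Sigma$. The truth is feasible: take $s_{v,g}$ to be the standard basis vector indexed by $gz_v^{-1}$.

Let $X$ be the Gram matrix of the vectors $s_{v,z_v}/\sqrt2$. Then $x_e=b_e^\top Xb_e=1-q_e(y_e)\in[0,1]$. Since the scores are nonnegative,
$$
\sum_gf_e(g)q_e(g)\le(1-x_e)f_e(y_e)+x_e\max_{g\ne y_e}f_e(g)\le f_e(y_e)-2\xi_ex_e .
$$
Thus (4) holds. The proof of the second inequality in (8) used only (4), $X\succeq0$ and $x_e\le1$. Therefore $\mathbb E\sum_eI_e\sqrt{x_e}\le7\Sigma$.

*Rounding.* Let $\hat z_v=\arg\max_g\langle\gamma,s_{v,g}\rangle$ and $\hat y_{uv}=\hat z_u^{-1}\hat z_v$. If $\hat y_e\ne y_e$, then for some pair $g\ne h$ the hyperplane $\gamma^\perp$ separates
$$
s_{u,g}-s_{u,h}\qquad\text{from}\qquad s_{v,gy_e}-s_{v,hy_e}.
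$$
Indeed, take $g=\hat z_u$ and $h=\hat z_vy_e^{-1}$. For any fixed pair, both vectors have norm $\sqrt2$, and their inner product is
$$
2q_e(y_e)-q_e(g^{-1}hy_e)-q_e(h^{-1}gy_e)\ge2-4x_e .
$$
They are therefore separated with probability at most $\sqrt{x_e}$. A union bound over unordered pairs gives $R(\hat y)\le7\binom k2\Sigma\le14\binom k2\Phi(c)$.

*Converse.* The scores $f_e(g)=2\ell_e\mathbf 1\{g=\tilde y_e\}$ have the same margins as in the flip model, so the upper bound applies.

The laws of $\tilde y_e$ under two different true values have affinity at least $e^{-I_e}/\sqrt{k-1}$. For $p_e\le\frac14$ we have $I_e\ge\frac18$, so this affinity is at least $e^{-(1+4\log k)I_e}$. Multiply $z_v$ on the left by a fixed non-identity element, for all $v$ on one side of a cut. This is a bijection of $\Gamma^V$ that changes exactly the relations across the cut. The argument of Appendix B.1, with $z$ uniform, now gives $R^\star\ge\frac14\Phi(2+8\log k)$. ∎
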